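\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\viol}{viol}
\newcommand{\bT}{\bar T}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\tavg}{t_{\rm avg}}

\title{Parallel Value Iteration at the Spectral Gap of the Optimal Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value Iteration can need order $1/(1-\gamma)$ sequential steps to solve a discounted Markov Decision Process (MDP), even when the optimal policy mixes in one step. We give a deterministic parallel algorithm in which a relaxation time replaces the horizon. Given any MDP and any $\tau$, it runs in parallel time $\tau$ times a polylogarithm of the size, the horizon and $1/\varepsilon$, with polynomial work. Its output is within $\varepsilon$ of being as good as every policy of relaxation time at most $\tau$, in the $L^2$ norm weighted by that policy's stationary distribution. Against policies of mixing time $O(\tau)$, the guarantee holds at every state. Nothing is assumed about the stationary distribution, the action gaps or the other policies. In particular, although solving MDPs is P-complete, inverse-polynomial accuracy at polynomial horizons is attainable in NC whenever one optimal policy mixes in polylogarithmic time.
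\end{abstract}

\section{Introduction} \label{sec:intro}

Value Iteration \citep{bellman} is the basic algorithm for Markov Decision Processes (MDPs). Each update can be applied to all states at once, but the number of updates grows with the horizon $H=1/(1-\gamma)$. Some sequential computation appears unavoidable, because solving MDPs is P-complete, although deterministic MDPs are in NC \citep{pt}. Interior point methods remove the polynomial dependence on $H$, and use about $\sqrt n$ sequential iterations on $n$ states instead \citep{leesidford,vdbrand}.

It is natural to expect that the time needed by the optimal policy to forget its initial state can replace the horizon. This is true in the last stage of Value Iteration, once the greedy policy is optimal \citep{morton}. \citet{mustafin} gave a global analysis in a weighted $L^2$ norm through absolute probability sequences, assuming a unique, irreducible and aperiodic optimal policy. Their rate is a Laplacian eigenvalue, but the Laplacian depends on the greedy policies met during the run. The later bound of \citet{mustafin2} depends on the action gap. Anchored iterations need no mixing, at a cost polynomial in $1/\varepsilon$ \citep{leeryu,zc25}. The primal-dual bounds of \citet{wang} and \citet{jinsidford} are also polynomial in $1/\varepsilon$, and benefit from mixing when all policies mix. Most recently, \citet{zc26} obtained a $\log(1/\varepsilon)$ dependence in terms of a Bellman condition number. They bound it by the worst mixing time over all policies, or by a hitting time of an irreducible optimal policy. Section~\ref{sec:rate} shows on two states that the mixing time of the optimal policy controls neither this condition number nor Value Iteration.

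In this work, we show that the expected rate can nevertheless be achieved, by running many short value iterations side by side. Up to logarithmic factors, the number of sequential steps is the inverse spectral gap of the optimal policy. The result needs no assumption on the MDP, because it takes the form of a comparison: with a budget of about $\tau$ steps, the algorithm competes with all policies of relaxation time at most $\tau$. \citet{kearns} introduced comparisons of this kind, with a cost polynomial in $1/\varepsilon$. To our knowledge, no earlier algorithm with polynomial work has parallel time polynomial in the mixing time of a single policy and polylogarithmic in all other parameters.

\section{Mathematical setting} \label{sec:setting}

We consider an MDP with $n$ states, $m$ actions per state, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. The row vector $P_{s,a}$ is the distribution of the next state, and $N$ is the number of nonzero transition probabilities. Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$ and value $V^\pi=\sum_{t\ge0}\gamma^tP_\pi^tr_\pi\in[0,H]^n$. The optimal value is $V^*$. Inequalities, maxima and positive parts of vectors are entrywise, and a scalar added to a vector is added to every entry.

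We use the Bellman operator and its nondecreasing version:
\[
(TV)(s)=\max_a\,\bigl(r(s,a)+\gamma P_{s,a}V\bigr),\qquad \bT V=\max(V,TV).
\]
Both are monotone and convex. The sequence $\bT^tV$ is nondecreasing in $t$, and $\bT(V-\kappa)\ge\bT V-\kappa$ for scalars $\kappa\ge0$.

A vector $v$ is a \emph{subsolution} if $v\le Tv$. The zero vector is a subsolution, and subsolutions are closed under $T$ and under maxima. A policy that is greedy for a subsolution $v$ has value at least $v$. Our task is therefore to compute a large subsolution.

For a distribution $\mu$ on the states, write
\[
\|f\|_\mu^2=\sum_s\mu(s)f(s)^2,\qquad \dev_\mu(f)=\mu^\top|f-\mu^\top f|.
\]

\begin{definition}
Let $\mu$ be a stationary distribution of $P_\pi$. The \emph{relaxation time} $\trel(\pi,\mu)$ is the least $t\in[0,\infty]$ such that
\[
\|f-\mu^\top f\|_\mu\le t\,\|f-P_\pi f\|_\mu\quad\text{for all } f.
\]
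Let $P_\pi^\infty$ be the Ces\`aro limit of the powers of $P_\pi$. The \emph{averaging time} $\tavg(\pi)$ is the least integer $t\ge1$ such that $\|\frac1t\sum_{j<t}P_\pi^j-P_\pi^\infty\|_\infty\le\frac12$, where the norm is the largest absolute row sum.
\end{definition}

The relaxation time is the inverse of the spectral gap of \citet{chatterjee}, which is the usual gap for reversible chains. The averaging time is finite for every policy, including periodic and multichain ones. It is at most six times the usual mixing time (Section~\ref{sec:rate}).

The \emph{work} of an algorithm is its number of operations on real numbers. Its \emph{depth}, or parallel time, is the length of its longest chain of dependent operations. A \emph{sweep} is a computation with work $O(N)$ and depth $O(\log(2N))$, such as one application of $T$. Bit complexity is treated in Corollary~\ref{cor:nc}.

\section{Our Approach} \label{sec:approach}

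Let $v$ be a subsolution. For a vector $u$ and a set $X$ of states, let $[u]_X$ equal $u$ on $X$ and $v$ elsewhere. We regard $u\ge v$ on $X$ as a guess. If a few applications of $\bT$ to $[u]_X$ strictly exceed the guess on all of $X$, then the result is again a subsolution. A short run can thus certify a gain that Value Iteration would need order $H$ steps to accumulate. The difficulty is to find $X$ and $u$, since both depend on an unknown policy and its unknown stationary distribution $\mu$.

We refine the guess on a candidate set, through decreasing scales $\Delta$. At scale $\Delta$, every large subset $X$ of the candidates \emph{regenerates} the guess: a short run from $[u]_X$ reaches $u-\Delta$ at every state. To halve $\Delta$, it is enough that most candidates can steer cheaply to the uniform distribution on the candidate set. This is a convex problem which needs only low accuracy.

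If this test fails, it returns a vector that is far from consensus on the candidate set and whose expectation can hardly decrease under any cheap action. For a policy with small relaxation time, such a vector is close to consensus under $\mu$. One of its level sets therefore splits the candidates while leaving $\mu$ almost intact. We do not know which side contains $\mu$, so we continue with both in parallel.

Several ingredients have earlier forms. Guessing a value at one recurrent state underlies the method of \citet{bertsekas}. Repeatedly solving to low accuracy around the current values is used by \citet{swwy} and \citet{graur}. The choice between a balanced cut and a large well-connected set comes from graph partitioning \citep{spielman}, and the link between mixing and hitting large sets is studied by \citet{peres}. We combine them so that no recurrent state or reference distribution has to be known.

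\paragraph{The algorithm.}
The input consists of the MDP, an integer $\tau\ge1$ and $\varepsilon\in(0,1]$. Set
\[
\Lambda=\lceil100\log_2(8nmH/\varepsilon)\rceil,\qquad R=\tau\Lambda^{21},\qquad b=\Lambda^{-2},\qquad \beta=\Lambda^{-5},\qquad t_k=10kR\Lambda^2 .
\]
Note that $\Lambda\ge300$.

\medskip\noindent\textbf{Solve.} Start with $v=0$ and $D=H/10$. While $D>\varepsilon/20$, replace $v$ by $\textsc{Lift}(v,D)$ and then $D$ by $39D/40$. Return $\hat V=T^Rv$ and a deterministic policy $\hat\pi$ greedy for $\hat V$.

\medskip\noindent\textbf{Lift$(v,D)$.} Compute $\tilde v=T^{3R}v$ and $U_0=\{s:\tilde v(s)\le v(s)+D\}$. Run \textsc{Search} on $U_0$, then in parallel on its children, then on their children, and so on. Empty sets are discarded. Return the maximum of $\tilde v$ and all recorded vectors.

\medskip\noindent\textbf{Search$(U)$.} Start with $W=U$, $E=\emptyset$ and $u=v+D$. At all times, $A$ denotes the current set $W\setminus E$, and $\sigma$ denotes the uniform distribution on the current $W$. For $k=0,\dots,\Lambda-1$, run the following \emph{phase} with $\Delta=2^{-k}D$.

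\begin{enumerate}
\item \emph{Growth test.} Compute $g=\bT^{3R}u$ and $\Gamma=\{s\in A:g(s)>u(s)+\Delta\}$. If $|\Gamma|\ge b|U|$, record $\bT^{t_k+3R}[u]_\Gamma$ and stop. Otherwise add $\Gamma$ to $E$.

\item \emph{Costs.} Compute
\[
\psi=\frac1R\sum_{t=R}^{2R-1}\bT^tu,\qquad c(s,a)=\bigl(\psi(s)-r(s,a)-\gamma P_{s,a}\psi\bigr)_+ .
\]
For a vector $z$, let $\viol(z)=\max_{s,a}\,\bigl(z(s)-c(s,a)-\gamma P_{s,a}z\bigr)_+$.

\item \emph{Probes.} For each $s\in W$, find $z^s\in[0,\Delta]^n$ that maximizes
\[
F_s(z)=z(s)-\sigma^\top z-R\viol(z)
\]
over $[0,\Delta]^n$ up to an additive error $\beta\Delta$. Put $\varphi(s)=F_s(z^s)+\beta\Delta$. Place the vectors $z^s-\sigma^\top z^s$ at the leaves of a balanced binary tree, and give each internal node the maximum of its two children. The vectors in this tree are the \emph{probes}.

\item \emph{Split.} If every probe $\chi$ has $\dev_\sigma(\chi)\le\beta\Delta$, go to Step 5. Otherwise take a probe with $\dev_\sigma(\chi)>\beta\Delta$. Divide $[\sigma^\top\chi-\beta\Delta/4,\ \sigma^\top\chi+\beta\Delta/4)$ into $\Lambda^7$ equal intervals. Choose the interval $[x_-,x_+)$ that contains $\chi(s)$ for the fewest $s\in W$, and put
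\[
W_-=\{s\in W:\chi(s)<x_+\},\qquad W_+=\{s\in W:\chi(s)\ge x_-\}.
\]
Declare the smaller set a child of $U$, and replace $W$ by the other. If now $|W|\le|U|/2$, declare $W$ a child and stop. Otherwise return to Step 3.

\item \emph{Update.} Let $G=\{s\in W:\varphi(s)\le b\Delta/8\}$ and add $W\setminus G$ to $E$. Set $u=\psi$ on $G$, and $u=\psi-\Delta$ at all other states of the MDP.
\end{enumerate}
However the search ends, the final set $E$ is also declared a child of $U$.

\section{Main result} \label{sec:main}

\begin{theorem} \label{thm:main}
For every MDP, \textsc{Solve} runs in $O(\tau\Lambda^{34})$ rounds, each consisting of $O(n)$ parallel sweeps. Its depth is $O(\tau\Lambda^{35})$ and its work is $O(\tau nN\Lambda^{34})$. The output satisfies $\hat V\le V^{\hat\pi}$, and the following hold simultaneously for all policies $\pi$.
\begin{enumerate}
\item[(i)] If $\mu$ is stationary for $P_\pi$ and $\trel(\pi,\mu)\le\tau$, then $\|(V^\pi-\hat V)_+\|_\mu\le\varepsilon$.
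\item[(ii)] If $\tavg(\pi)\le\tau/3$, then $\hat V\ge V^\pi-\varepsilon$ at every state.
\end{enumerate}
\end{theorem}

For an optimal policy, part (i) gives $\|V^*-V^{\hat\pi}\|_\mu\le\varepsilon$ in a number of rounds set by its own spectral gap. The smallest stationary probability does not appear, even in a logarithm. Part (ii) has the following consequences.

\begin{corollary} \label{cor:opt}
Let $t^*$ be the smallest averaging time of an optimal policy. A policy with $V^{\hat\pi}\ge V^*-\varepsilon$ can be computed with depth $t^*\Lambda^{O(1)}$ and work $t^*nN\Lambda^{O(1)}$, without knowledge of $t^*$.
\end{corollary}

\begin{corollary} \label{cor:nc}
For rational inputs in which $\tau$ and $\log(H/\varepsilon)$ are bounded by a fixed polylogarithm of the input length, an output satisfying the guarantees of Theorem~\ref{thm:main} can be computed in NC.
\end{corollary}

\begin{corollary} \label{cor:avg}
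Given an undiscounted MDP and an integer $t\ge1$, one can compute a policy $\hat\pi$ with depth $t\log^{O(1)}(2nmt/\varepsilon)$ and polynomial work such that the following holds. If a policy $\pi$ has $\tavg(\pi)\le t$ and average reward $\rho$ from every state, then $\hat\pi$ has average reward at least $\rho-\varepsilon$ from every state.
\end{corollary}

\section{Proofs} \label{sec:proofs}

The proof of the theorem uses one external result, the box-simplex solver of \citet{sherman} in the form of \citet[Theorem 1]{jt}.

\begin{lemma} \label{lem:box}
Let the columns of $B\in\mathbb R^{n\times d}$ have $\ell_1$ norm at most $L$, and let $q\in\mathbb R^n$ and $h\in\mathbb R^d$. The function $q^\top x+\max_i(B^\top x-h)_i$ can be minimized over $[-1,1]^n$ up to an additive error $\xi$, deterministically, in $O(L\xi^{-1}\log d)$ iterations. An iteration uses $O(1)$ products with $B$, $|B|$ and their transposes, and $O(1)$ entrywise operations and sums.
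\end{lemma}

After the substitution $z=\Delta(1+x)/2$, the function $-F_s$ has this form with $d=nm+1$ and $L=R\Delta$. Hence each $z^s$ costs $O(R\Lambda/\beta)=O(\tau\Lambda^{27})$ sweeps.

We first study one call $\textsc{Lift}(v,D)$, where $v\ge0$ is a subsolution and $\varepsilon/20<D\le H/10$. In every phase, $u\le\psi\le\bT^{2R}u\le g$. Step 5 lowers $u$ by at most $\Delta$, these losses sum to at most $2D$, and $\bT$ preserves the upper bound $2H$. So all vectors $\bT^tu$ lie in $[-H,2H]^n$. The next three lemmas do not involve mixing.

\begin{lemma} \label{lem:probes}
Every probe satisfies $\|\chi\|_\infty\le\Delta$ and
\begin{equation} \label{eq:probe}
\chi(s)\le c(s,a)+2\Delta/R+P_{s,a}\chi\quad\text{for all }s,a.
\end{equation}
In Step 5, $\sigma(W\setminus G)\le b/8$.
\end{lemma}

\begin{proof}
We have $\varphi(s)\ge\max_zF_s(z)\ge F_s(0)=0$. This gives $R\viol(z^s)\le\Delta+\beta\Delta\le2\Delta$. Since $z^s\ge0$ and $\gamma<1$, the vector $z^s$ satisfies \eqref{eq:probe}. That inequality is preserved by adding constants and by taking maxima. The bound $\|\chi\|_\infty\le\Delta$ holds at the leaves and is preserved by maxima.

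In Step 5, every probe has $\sigma^\top(\chi-\sigma^\top\chi)_+=\frac12\dev_\sigma(\chi)\le\beta\Delta/2$. Thus any two probes satisfy
\[
\sigma^\top\max(\chi,\chi')\le\max(\sigma^\top\chi,\sigma^\top\chi')+\beta\Delta .
\]
The leaves have mean zero, so the root $\chi_0$ has mean at most $\beta\Delta\lceil\log_2n\rceil$. Also $\varphi(s)\le\chi_0(s)+\beta\Delta$ on $W$. Hence $\sigma^\top\varphi\le\beta\Delta\Lambda/100=b^2\Delta/100$, and Markov's inequality gives $\sigma(W\setminus G)\le8b/100\le b/8$.
\end{proof}

\begin{lemma} \label{lem:tree}
A search makes at most $6\Lambda^5$ splits. If $U_0$ is generation zero, then every nonempty set belongs to a generation $j\le\Lambda/40-1$. The sizes of the sets in one generation sum to at most $2n$.
\end{lemma}

\begin{proof}
In a split, $(\chi-\sigma^\top\chi)_+$ is at most $2\Delta$ and has mean above $\beta\Delta/2$. It therefore exceeds $\beta\Delta/4$ on at least a fraction $\beta/8$ of $W$. The same holds for the negative part. Consequently
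\[
|W_\pm|\le(1-\beta/8)|W|,\qquad |W_-|+|W_+|\le(1+\Lambda^{-7})|W| .
\]
The size of $W$ is halved after at most $6/\beta$ splits, which proves the first claim.

By Lemma~\ref{lem:probes}, a phase adds at most $2b|U|$ states to $E$, so $|E|\le2|U|/\Lambda$. Every child thus has size at most $3|U|/4$, and the sizes of the children sum to at most $(1+6\Lambda^{-2}+2/\Lambda)|U|\le(1+3/\Lambda)|U|$. The remaining claims follow from $\log_{4/3}n\le\Lambda/40-1$ and $(1+3/\Lambda)^{\Lambda/40}\le2$.
\end{proof}

\begin{lemma} \label{lem:regen}
At the start of phase $k$:
\begin{enumerate}
\item[(a)] $v+D\le u\le v+3D-2\Delta$ on $A$;
\item[(b)] for every $X\subseteq A$ with $|X|\ge b|U|$, we have $\bT^{t_k}[u]_X\ge u-\Delta$ at all states.
\end{enumerate}
A recorded vector is a subsolution, and it is at least $v+D/2$ on the current set $A$.
\end{lemma}

\begin{proof}
Both (a) and (b) hold for $k=0$, where $u=v+D$ and $\Delta=D$. Suppose that they hold at the start of a phase that is completed. Write $u'$ and $A'$ for the values after Step 5. Then $A'\subseteq(A\setminus\Gamma)\cap G$. On $A'$ we have $u\le u'=\psi\le g\le u+\Delta$, which gives (a) for the next phase.

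For (b), take $X\subseteq A'$ with $|X|\ge b|U|$, and put $w=\bT^{t_k+2R}[u']_X$. Since $[u']_X=[\psi]_X\ge[u]_X$, the induction hypothesis gives
\[
w\ge\bT^{2R}(u-\Delta)\ge\psi-\Delta .
\]
Also $w\ge\psi$ on $X$. Let $y_0$ be $0$ on $X$ and $\Delta$ elsewhere, and define
\[
y_{t+1}(s)=\min\Bigl(y_t(s),\ \min_a\,\bigl(c(s,a)+\gamma P_{s,a}y_t\bigr)\Bigr).
\]
The vectors $y_t$ lie in $[0,\Delta]^n$, are nonincreasing in $t$, and vanish on $X$. Because $r(s,a)+\gamma P_{s,a}\psi\ge\psi(s)-c(s,a)$, induction on $t$ gives $\bT^tw\ge\psi-y_t$.

Let $R'=8R/b$ and $\bar y=\frac1{R'}\sum_{t<R'}y_t$. Averaging the inequalities $y_{t+1}(s)\le c(s,a)+\gamma P_{s,a}y_t$ shows that $\viol(\bar y)\le\Delta/R'$. For $s\in G$ we have $F_s(\bar y)\le\varphi(s)\le b\Delta/8$, and hence
\[
\bar y(s)\le\sigma^\top\bar y+b\Delta/4 .
\]
Let $\theta=\max_{s\in G}\bar y(s)$. The vector $\bar y$ vanishes on $X$, we have $\sigma(X)\ge b$, and $\sigma(W\setminus G)\le b/8$. Thus $\sigma^\top\bar y\le(1-b)\theta+b\Delta/8$. Combining the two inequalities gives $\theta\le3\Delta/8$.

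Since $y_{R'}\le\bar y$, we obtain $\bT^{R'}w\ge\psi-\Delta/2=u'-\Delta/2$ on $G$. Outside $G$ we already have $w\ge\psi-\Delta=u'$. As $t_k+2R+R'\le t_{k+1}$, this proves (b).

Now suppose that $w=\bT^{t_k+3R}[u]_\Gamma$ is recorded. By (b), $w\ge g-\Delta$, so $w>u$ on $\Gamma$. Unfolding the definition of $\bT$ gives $w\le\max([u]_\Gamma,Tw)$. On $\Gamma$ this forces $w\le Tw$. Outside $\Gamma$ we have $[u]_\Gamma=v\le Tv\le Tw$, where $w\ge v$ by (a). So $w$ is a subsolution.

In phase zero, $g\le\tilde v+D\le u+\Delta$ on $U\subseteq U_0$, so $\Gamma$ is empty. A vector is therefore recorded only when $\Delta\le D/2$. By (a), it satisfies $w\ge u-\Delta\ge v+D/2$ on $A$.
\end{proof}

We now fix a pair $(\pi,\mu)$ with $\trel(\pi,\mu)\le\tau$, and write $P=P_\pi$. For $0\le j\le R$ and any $u$, we have $V^\pi-\bT^Ru\le\gamma^jP^j(V^\pi-u)$. At states where the left side is positive, the factor $\gamma^j$ can be dropped. Hence, for every convex combination $M$ of $I,P,\dots,P^R$,
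\begin{equation} \label{eq:lower}
V^\pi-\bT^Ru\le\bigl(M(V^\pi-u)\bigr)_+ .
\end{equation}
Let $\zeta=2^{-3\Lambda}$. Every scale used by the algorithm satisfies $\Delta\ge2^{-\Lambda}\varepsilon/20$, so $\zeta\le\Delta/\Lambda$.

\begin{lemma} \label{lem:mix}
Let $\|V^\pi-u\|_\infty\le2H$.
\begin{enumerate}
\item[(a)] If $\kappa=\max(0,\mu^\top(V^\pi-u))$, then $\|(V^\pi-\bT^Ru-\kappa)_+\|_\mu\le\zeta$.
\item[(b)] If $\kappa\ge0$ and $V^\pi-u\le\kappa$ on a set $Y$ with $\mu(Y)\ge1/\Lambda$, then $\mu^\top(V^\pi-\bT^Ru)\le\kappa+\zeta$.
\item[(c)] If $\chi\le P\chi+w$ with $w\ge0$, then $\dev_\mu(\chi)\le32\tau\Lambda\,\mu^\top w+2^{-4\Lambda}\|\chi\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $P$ does not increase the $L^1(\mu)$ or $L^2(\mu)$ norm. Let $K=\frac1{4\tau}\sum_{j<4\tau}P^j$. If $\mu^\top f=0$, then
\[
\|Kf\|_\mu\le\tau\|(I-P)Kf\|_\mu=\tfrac14\|f-P^{4\tau}f\|_\mu\le\tfrac12\|f\|_\mu .
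\]
So $M=K^{4\Lambda}$ is a convex combination of powers $P^j$ with $j\le\ell:=16\tau\Lambda$, and
\begin{equation} \label{eq:M}
\|Mf-\mu^\top f\|_\mu\le2^{-4\Lambda}\|f\|_\infty\quad\text{for all }f.
\end{equation}
Part (a) follows from \eqref{eq:lower} and \eqref{eq:M}.

For (b), let $y_t=(V^\pi-\bT^tu-\kappa)_+$. These vectors are nonincreasing in $t$, vanish on $Y$, and satisfy $y_{t+1}\le Py_t$. Thus $y_{t+\ell}\le My_t$. Summing over the complement of $Y$ and using \eqref{eq:M} gives
\[
\mu^\top y_{t+\ell}\le(1-1/\Lambda)\,\mu^\top y_t+2H\cdot2^{-4\Lambda}.
\]
Since $3\Lambda^2\ell\le R$, we get $\mu^\top y_R\le2H(e^{-3\Lambda}+\Lambda2^{-4\Lambda})\le\zeta$.

For (c), the vector $\chi-P\chi$ has mean zero, so $\mu^\top|\chi-P\chi|\le2\mu^\top w$. Telescoping gives $\mu^\top|\chi-M\chi|\le2\ell\mu^\top w$. Now apply \eqref{eq:M}.
\end{proof}

The next lemma shows that the actions of $\pi$ are cheap as long as a small part of $\mu$ remains in $A$. It holds even if other policies are much better than $\pi$. We write $c_\pi(s)=\sum_a\pi(a|s)c(s,a)$.

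\begin{lemma} \label{lem:cheap}
Suppose that
\begin{equation} \label{eq:far}
\mu\{s:V^\pi(s)-v(s)\le5D\}<1/\Lambda,
\end{equation}
and that Step 1 of some phase ends without stopping and with $\mu(A)\ge3/\Lambda$. Then
\begin{equation} \label{eq:cheap}
\mu^\top c_\pi+(1-\gamma)D\le3\Delta/R .
\end{equation}
Moreover, in each split of this phase, one of $\mu(W\setminus W_-)$ and $\mu(W\setminus W_+)$ is at most $644\Lambda^{-8}$.
\end{lemma}

\begin{proof}
Let $\kappa=\max(0,\mu^\top(V^\pi-\bT^{2R}u))$. By Lemma~\ref{lem:mix}(a) and Markov's inequality, $V^\pi-g\le\kappa+\Delta$ outside a set of mass at most $1/\Lambda$. Hence
\[
Y=\{s\in A:\ V^\pi(s)-g(s)\le\kappa+\Delta,\ \ V^\pi(s)-v(s)>5D\}
\]
has mass at least $1/\Lambda$. After Step 1 we have $g\le u+\Delta\le v+3D$ on $A$, by Lemma~\ref{lem:regen}(a). Any state of $Y$ then shows that $\kappa+\Delta>2D$, so $\kappa>D$. In particular,
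\[
\mu^\top(V^\pi-\psi)\ge\mu^\top(V^\pi-\bT^{2R}u)=\kappa>D .
\]
On $Y$ we also have $V^\pi-u\le\kappa+2\Delta$. Lemma~\ref{lem:mix}(b) gives $\mu^\top(V^\pi-\bT^Ru)\le\kappa+3\Delta$. By convexity of $\bT$,
\[
\mu^\top(\bT\psi-\psi)\le\frac1R\,\mu^\top(\bT^{2R}u-\bT^Ru)\le\frac{3\Delta}R .
\]
The definition of $c$ gives, for all $s$ and $a$,
\[
c(s,a)+\bigl(r(s,a)+\gamma P_{s,a}\psi-\psi(s)\bigr)=\bigl(r(s,a)+\gamma P_{s,a}\psi-\psi(s)\bigr)_+\le(\bT\psi-\psi)(s).
\]
Average with weights $\mu(s)\pi(a|s)$. Since $\mu^\top r_\pi=(1-\gamma)\mu^\top V^\pi$, the left side becomes $\mu^\top c_\pi+(1-\gamma)\mu^\top(V^\pi-\psi)$. This proves \eqref{eq:cheap}.

By \eqref{eq:probe}, every probe of this phase satisfies Lemma~\ref{lem:mix}(c) with $w=c_\pi+2\Delta/R$, and $\mu^\top w\le5\Delta/R$. Thus $\dev_\mu(\chi)\le161\Lambda^{-20}\Delta$. The interval $[x_-,x_+)$ has half-length $\omega=\Lambda^{-12}\Delta/4$. By Markov's inequality, $|\chi-\mu^\top\chi|<\omega$ outside a set of mass at most $644\Lambda^{-8}$. If $\mu^\top\chi$ is at most the midpoint of the interval, all states of $W$ with $|\chi-\mu^\top\chi|<\omega$ belong to $W_-$. Otherwise they all belong to $W_+$.
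\end{proof}

\begin{lemma} \label{lem:lift}
The vector $v'=\textsc{Lift}(v,D)$ is a subsolution with $v'\ge v$. If $\mu^\top(V^\pi-v)\ge7D$, then $\mu^\top(v'-v)\ge D/4$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:regen}. If \eqref{eq:far} fails, Lemma~\ref{lem:mix}(b) gives $\mu^\top(V^\pi-\tilde v)\le6D$, and we are done. So assume \eqref{eq:far}.

Let $Z=\{s:v'(s)\ge v(s)+D/2\}$. It suffices to show that $\mu(Z)\ge1/2$. Suppose otherwise, and define the measure $\nu(X)=\mu(X\setminus Z)$. All states outside $U_0$ lie in $Z$, so $\nu(U_0)>1/2$.

We claim that a searched set $U$ with $\nu(U)>4/\Lambda$ has a child $U'$ with $\nu(U')\ge\nu(U)-4/\Lambda$. Follow the search for as long as each split reduces $\nu(W)$ by at most $644\Lambda^{-8}$. There are at most $6\Lambda^5$ splits, so $\nu(W)\ge\nu(U)-1/\Lambda$ during this time. In each phase there are three cases.
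\begin{itemize}
\item Step 1 records a vector. Then $A\subseteq Z$ by Lemma~\ref{lem:regen}, so the child $E$ has $\nu(E)\ge\nu(W)$.
\item Step 1 ends with $\mu(A)<3/\Lambda$. Then $\nu(E)\ge\nu(W)-3/\Lambda$. Since $E$ only grows, the final $E$ is the required child.
\item Otherwise Lemma~\ref{lem:cheap} applies. In each split of this phase, one side retains all but $644\Lambda^{-8}$ of $\nu(W)$. If that side is declared a child, the claim holds. If not, it is the new $W$ and we keep following the search.
\end{itemize}
The third case is impossible in the last phase, where \eqref{eq:cheap} would give $2^{\Lambda-1}\le3H/R$. This proves the claim.

Starting from $U_0$, the claim produces a set in generation $\lfloor\Lambda/40\rfloor$ whose $\nu$-mass exceeds $1/2-1/10$. This contradicts Lemma~\ref{lem:tree}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A search executes Step 3 at most $\Lambda+6\Lambda^5$ times. By Lemma~\ref{lem:box}, it takes $O(\tau\Lambda^{32})$ rounds of at most $|U|$ parallel sweeps, and the other steps cost less. By Lemma~\ref{lem:tree}, a call of \textsc{Lift} has at most $\Lambda$ generations, each of total size at most $2n$. There are at most $\Lambda$ calls. This gives the stated bounds. The vector $\hat V$ is a subsolution, so $\hat V\le V^{\hat\pi}$.

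For (i), we show that $\mu^\top(V^\pi-v)\le10D$ whenever \textsc{Solve} tests its loop condition. This is true initially. By Lemma~\ref{lem:lift}, after a call the left side is at most $\max(7D,\,10D-D/4)=10\cdot39D/40$. The final $v$ therefore satisfies
\begin{equation} \label{eq:final}
\mu^\top(V^\pi-v)\le\varepsilon/2 .
\end{equation}
Lemma~\ref{lem:mix}(a) gives $\|(V^\pi-\hat V)_+\|_\mu\le\varepsilon/2+\zeta\le\varepsilon$.

For (ii), let $t=\tavg(\pi)$ and $K=\frac1t\sum_{j<t}P^j$. Then $K^i-P^\infty=(K-P^\infty)^i$ has norm at most $2^{-i}$ for $i\ge1$. Let $\mu$ be the stationary distribution of a recurrent class, and let $\mu^\top f=0$. For $s$ in this class, the Cauchy--Schwarz inequality gives
\[
(K^3f)(s)^2=\Bigl(\sum_{s'}\bigl(K^3(s,s')-\mu(s')\bigr)f(s')\Bigr)^2\le\frac18\sum_{s'}\bigl(K^3(s,s')+\mu(s')\bigr)f(s')^2 .
\]
Averaging over $\mu$ gives $\|K^3f\|_\mu\le\frac12\|f\|_\mu$. The matrix $K^3$ is a mixture of powers of $P$ with mean exponent below $3t/2$. Hence
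\[
\tfrac12\|f\|_\mu\le\|f-K^3f\|_\mu\le\tfrac{3t}2\|f-Pf\|_\mu .
\]
So $\trel(\pi,\mu)\le3t\le\tau$, and \eqref{eq:final} holds for every recurrent class. Each row of $P^\infty$ is a mixture of the stationary distributions of these classes, so $P^\infty(V^\pi-v)\le\varepsilon/2$. Applying \eqref{eq:lower} with $M=K^{4\Lambda}$ gives $V^\pi-\hat V\le\varepsilon/2+2^{-4\Lambda}H\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Run \textsc{Solve} with accuracy $\varepsilon/H$ and $\tau=1,2,4,\dots$, and stop when $T\hat V\le\hat V+\varepsilon/H$. This condition implies $V^*\le\hat V+\varepsilon\le V^{\hat\pi}+\varepsilon$. It holds once $\tau\ge3t^*$, because then $T\hat V\le V^*\le\hat V+\varepsilon/H$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nc}]
Only Lemma~\ref{lem:box} uses operations that are not rational, and we replace it. Truncating the costs at $\Delta$ does not change $F_s$ on $[0,\Delta]^n$. It makes $F_s$ a minimum of $nm+1$ affine functions, each bounded by $3R\Delta$ in absolute value. Run multiplicative weights on these functions, with the linear update rule and a rational step size, against best responses at vertices of the box. After $O(R^2\beta^{-2}\Lambda)$ iterations, the average response maximizes $F_s$ within $\beta\Delta$ \citep{ahk}.

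The algorithm now has polylogarithmically many rounds of rational arithmetic. Value vectors are formed by maxima and by linear operations with coefficients from a fixed list, so the length of their common denominator grows by a polynomial amount per round. The weights are products of polylogarithmically many numbers of polynomial length. Probes affect later phases only through comparisons. All numbers therefore have polynomial length, and each round is in NC.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
Run \textsc{Solve} with $1-\gamma=\varepsilon/(2t)$, $\tau=3t$ and accuracy $1$. Let $f=V^\pi-\rho H$. Then $P^\infty f=0$, and $f-Pf=r_\pi-(1-\gamma)PV^\pi$ has entries in $[-1,1]$. With $K$ as in the proof of part (ii), we get $\|f-Kf\|_\infty\le t/2$ and $\|Kf\|_\infty\le\|f\|_\infty/2$. So $\|f\|_\infty\le t$ and $V^{\hat\pi}\ge\rho H-2t$. The average reward of $\hat\pi$ is $(1-\gamma)P_{\hat\pi}^\infty V^{\hat\pi}\ge\rho-\varepsilon$.
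\end{proof}

\section{Characterization of the convergence rate} \label{sec:rate}

We first compare our parameters with the usual ones. Let $t_{\rm mix}$ be the least $t\ge1$ with $\|P^t-P^\infty\|_\infty\le1/2$. Then $\|P^j-P^\infty\|_\infty$ is always at most $2$, and is at most $2^{-i}$ for $j\ge it_{\rm mix}$ and $i\ge1$. The sum over all $j$ is at most $3t_{\rm mix}$, so $\tavg\le6t_{\rm mix}$.

In the analysis of \citet{mustafin}, suppose that the greedy policy is optimal at every step. Their matrices are then all equal to $M=(1-\theta)I+\theta P_{\pi^*}$ for some $\theta\in(0,1]$, and the stationary distribution $\mu$ is an absolute probability sequence. Their Laplacian eigenvalue $\lambda$ satisfies $\|Mf\|_\mu^2\le(1-\lambda)\|f\|_\mu^2$ whenever $\mu^\top f=0$. For such $f$,
\[
\|f-P_{\pi^*}f\|_\mu\ge\|f-Mf\|_\mu\ge\tfrac\lambda2\|f\|_\mu ,
\]
so $\trel(\pi^*,\mu)\le2/\lambda$. Up to logarithmic factors, Theorem~\ref{thm:main} attains this rate $\lambda$ without knowing the optimal policy.

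Value Iteration itself does not attain it.

\begin{lemma} \label{lem:example}
For every $\gamma\ge7/8$ there is a two-state MDP whose unique optimal policy is irreducible and has $t_{\rm mix}=\trel=1$, with the following property. For any $\alpha\in(0,1]$, let $V_0=0$ and $V_{t+1}=(1-\alpha)V_t+\alpha TV_t$. For all $t<H/8$, the policy greedy for $V_t$ loses more than $1$ at some state.
\end{lemma}

\begin{proof}
Let $p=1-\gamma$. Both states have an action \emph{go}, with next-state distribution $(1-p,p)$. Its reward is $1/2$ in state 1 and $0$ in state 2. The second action of state 1 has the same transitions and reward $0$. The second action of state 2 is a self-loop with reward $1/2-2p$.

The policy that always uses \emph{go} has value $\gamma^2H/2$ in state 2. The advantage of the self-loop is then $-p-p^2/2$. So this policy is uniquely optimal, and using the self-loop loses more than $1$. Let $d_t=V_t(1)-V_t(2)$. We have $(TV_t)(1)-(TV_t)(2)\le2p+\gamma^2d_t$, and hence $d_t\le2pt$. The action \emph{go} is greedy in state 2 only if $\gamma^2d_t\ge1/2-2p\ge1/4$, which requires $t\ge H/8$.
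\end{proof}

With the same rewards and transitions and no discounting, the Bellman residual at zero has span $2p$, while the optimal bias has span $1/2$. The condition number of \citet{zc26} is therefore at least $1/(4p)$ in this example.

We do not prove that a linear dependence on $\tau$ is necessary. However, any discounted MDP can be rewritten with discount factor $\sqrt\gamma$ and a probability $1-\sqrt\gamma$ of moving to an absorbing state of reward zero. All its policies then have averaging time $O(H)$. Replacing $\tau$ by $\tau^{1-\delta}$ in our depth bound would thus give depth $H^{1-\delta}\Lambda^{O(1)}$ for all MDPs.

\section{Conclusion}

We showed that, up to logarithmic factors, the parallel time needed to match a policy to high precision is at most the relaxation time of that policy in its weighted $L^2$ norm, and at most its mixing time in the maximum norm. Other policies may mix arbitrarily slowly, and no information about the stationary distribution is needed.

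The result is a complexity bound. The power of $\Lambda$ is large and was not optimized, and each round uses up to $O(n)$ sweeps where Value Iteration uses one. It remains open whether the same depth can be achieved with polylogarithmically many sweeps per round.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2012)]{ahk}
S.~Arora, E.~Hazan, and S.~Kale.
\newblock The multiplicative weights update method: a meta-algorithm and applications.
\newblock \emph{Theory of Computing}, 8:121--164, 2012.

\bibitem[Bellman(1957)]{bellman}
R.~Bellman.
\newblock \emph{Dynamic Programming}.
\newblock Princeton University Press, 1957.

\bibitem[Bertsekas(1998)]{bertsekas}
D.~P. Bertsekas.
\newblock A new value iteration method for the average cost dynamic programming problem.
\newblock \emph{SIAM Journal on Control and Optimization}, 36(2):742--759, 1998.

\bibitem[Chatterjee(2023)]{chatterjee}
S.~Chatterjee.
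\newblock Spectral gap of nonreversible Markov chains.
\newblock arXiv:2310.10876, 2023.

\bibitem[Graur et~al.(2026)]{graur}
A.~Graur, A.~Sidford, and T.-W. Tu.
\newblock Randomization for faster exact optimization of discounted Markov decision processes.
\newblock arXiv:2606.05110, 2026.

\bibitem[Jambulapati and Tian(2023)]{jt}
A.~Jambulapati and K.~Tian.
\newblock Revisiting area convexity: faster box-simplex games and spectrahedral generalizations.
\newblock arXiv:2303.15627, 2023.

\bibitem[Jin and Sidford(2020)]{jinsidford}
Y.~Jin and A.~Sidford.
\newblock Efficiently solving MDPs with stochastic mirror descent.
\newblock arXiv:2008.12776, 2020.

\bibitem[Kearns and Singh(2002)]{kearns}
M.~Kearns and S.~Singh.
\newblock Near-optimal reinforcement learning in polynomial time.
\newblock \emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Lee and Ryu(2025)]{leeryu}
J.~Lee and E.~K. Ryu.
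\newblock Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes.
\newblock In \emph{ICLR}, 2025.

\bibitem[Lee and Sidford(2014)]{leesidford}
Y.~T. Lee and A.~Sidford.
\newblock Path finding methods for linear programming.
\newblock In \emph{FOCS}, 2014.

\bibitem[Morton and Wecker(1977)]{morton}
T.~E. Morton and W.~E. Wecker.
\newblock Discounting, ergodicity and convergence for Markov decision processes.
\newblock \emph{Management Science}, 23(8):890--900, 1977.

\bibitem[Mustafin et~al.(2025a)]{mustafin}
A.~Mustafin, S.~Colla, A.~Olshevsky, and I.~Ch. Paschalidis.
\newblock Analysis of value iteration through absolute probability sequences.
\newblock arXiv preprint, February 2025.

\bibitem[Mustafin et~al.(2025b)]{mustafin2}
A.~Mustafin, X.~Sheng, and D.~Baumann.
\newblock Revisiting value iteration: unified analysis of discounted and average-reward cases.
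\newblock arXiv:2510.23914, 2025.

\bibitem[Papadimitriou and Tsitsiklis(1987)]{pt}
C.~H. Papadimitriou and J.~N. Tsitsiklis.
\newblock The complexity of Markov decision processes.
\newblock \emph{Mathematics of Operations Research}, 12(3):441--450, 1987.

\bibitem[Peres and Sousi(2015)]{peres}
Y.~Peres and P.~Sousi.
\newblock Mixing times are hitting times of large sets.
\newblock \emph{Journal of Theoretical Probability}, 28:488--519, 2015.

\bibitem[Sherman(2017)]{sherman}
J.~Sherman.
\newblock Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow.
\newblock In \emph{STOC}, 2017.

\bibitem[Sidford et~al.(2018)]{swwy}
A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye.
\newblock Variance reduced value iteration and faster algorithms for solving Markov decision processes.
\newblock In \emph{SODA}, 2018.

\bibitem[Spielman and Teng(2004)]{spielman}
D.~A. Spielman and S.-H. Teng.
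\newblock Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems.
\newblock In \emph{STOC}, 2004.

\bibitem[van~den Brand et~al.(2021)]{vdbrand}
J.~van~den Brand, Y.~T. Lee, Y.~P. Liu, T.~Saranurak, A.~Sidford, Z.~Song, and D.~Wang.
\newblock Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances.
\newblock In \emph{STOC}, 2021.

\bibitem[Wang(2017)]{wang}
M.~Wang.
\newblock Primal-dual $\pi$ learning: sample complexity and sublinear run time for ergodic Markov decision problems.
\newblock arXiv:1710.06100, 2017.

\bibitem[Zurek and Chen(2025)]{zc25}
M.~Zurek and Y.~Chen.
\newblock Faster fixed-point methods for multichain MDPs.
\newblock arXiv:2506.20910, 2025.

\bibitem[Zurek and Chen(2026)]{zc26}
M.~Zurek and Y.~Chen.
\newblock Optimal model-free learning in average-reward MDPs via Bellman sharpness.
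\newblock arXiv:2612.02786, 2026.

\end{thebibliography}

\end{document}
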